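# A Short Convergence Proof for the Nonconvex Proximity Control Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Noll, Prot and Rondepierre proved that their proximity control bundle algorithm has only critical accumulation points when the objective is locally Lipschitz, has a strong first-order model, and has a bounded initial level set. We give a short, self-contained proof. It rests on one inequality, valid near any non-critical point, which controls both the inner and the outer loop. The level set hypothesis is needed only to ensure that accumulation points exist. The same proof covers strict models, without the safeguard on the proximity parameter that the original paper imposes in that case.

**Key words:** *nonsmooth optimization, nonconvex bundle method, proximity control, first-order model, global convergence*

**Mathematics Subject Classification:** *49J52, 65K05, 90C26*

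## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz. A method for the program

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

is expected to approach critical points, that is, solutions of

$$0\in\partial f(\bar x), \tag{1.2}$$

where $\partial f$ is the Clarke subdifferential. Noll, Prot and Rondepierre [12] designed a bundle algorithm for (1.1) which draws its cutting planes from a convex local model of $f$. Their main result [12, Theorem 5.1] says that every accumulation point of the serious iterates satisfies (1.2), provided the model is *strong* and the initial level set is bounded. For the larger class of *strict* models they obtain the same conclusion after capping the proximity parameter at the start of each inner loop [12, Corollary 6.7].

The theory was later extended to abstract cutting plane oracles by Noll [11] and to inexact data in Hilbert space by Hertlein and Ulbrich [9]. It was applied in mechanics by Dao, Gwinner, Noll and Ovcharova [4], who retain the cap. Related analyses treat convex objectives [3, 6], models with two-sided error bounds [7], and convex-composite objectives [13]. In the setting of [12] the model error is bounded on one side only, the second-order term may be indefinite, and the proximity parameter is passed from each inner loop to the next.

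The proof in [12] produces criticality as a limit of aggregate subgradients. It must show that these tend to zero, that an infinite sequence of null steps converges to the current iterate, and that large proximity parameters can be traced back to a suitable earlier null step. Strict models require a further analysis of three types of subsequences.

Our proof needs none of these steps. We start from a non-critical point, fix one descent direction of the model there, and compare each nearby trial step with the points in that direction. This gives inequality (4.1). Two choices of the distance in (4.1) show that the predicted decrease can be small only if the proximity parameter is large, and that a large parameter is never doubled. Finiteness of the inner loop and convergence of the outer loop both follow.

The ingredients have classical sources. Comparison with a point in a descent direction is the Cauchy point technique of trust-region theory [2], and it also appears in convex bundle analysis [14, 6]. Confining the iterates near a non-critical point by bounding their path length is a trust-region argument going back to Thomas [15]; see [5] for nonsmooth trust regions. The aggregation estimate (4.5) is standard [10, 3] and is also used in [12]. Our contribution is to combine these ideas into a short proof for this algorithm, one which also removes the cap. No convergence result from these papers is used.

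**Notation.** The norm is Euclidean, $\|d\|_H^2=d^\top Hd$ for $H\succ0$, and $\partial_1\phi(y,x)$ is the subdifferential of $\phi(\cdot,x)$ at $y$. Apart from elementary convex analysis, we use only that $\partial f$ is bounded on bounded sets [1, Proposition 2.1.2].

## 2 First Order Models

The definitions and their labels come from [12].

**Definition 2.1.** Let $\phi:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be convex in its first argument and satisfy:

- $(M_1)$ $\phi(x,x)=f(x)$ and $\partial_1\phi(x,x)\subset\partial f(x)$ for all $x$.
- $(M_3)$ $\phi$ is jointly upper semicontinuous.

Then $\phi$ is a *strong model* of $f$ if

- $(\widetilde M_2)$ each bounded set $B$ admits $L>0$ with $f(y)-\phi(y,x)\le L\|y-x\|^2$ for $x,y\in B$.

It is a *strict model* of $f$ if

- $(\widehat M_2)$ for each bounded set $B$ and each $\epsilon>0$, one has $f(y)-\phi(y,x)\le\epsilon\|y-x\|$ whenever $x,y\in B$ and $\|y-x\|$ is below a positive threshold depending only on $B$ and $\epsilon$.

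Strong models are strict. Until Section 6 we assume that $\phi$ is strong.

## 3 Working Models and the Algorithm

Fix the current iterate $x$ and a symmetric matrix $Q$. A *working model* at $x$ is a finite convex function $\phi_k(\cdot,x)\le\phi(\cdot,x)$ with $\phi_k(x,x)=f(x)$. By $(M_1)$, its subgradients at $x$ belong to $\partial f(x)$. Put

$$\Phi(y,x)=\phi(y,x)+\tfrac12(y-x)^\top Q(y-x),\qquad \Phi_k(y,x)=\phi_k(y,x)+\tfrac12(y-x)^\top Q(y-x).$$

For a proximity parameter $\tau_k>0$ with $Q+\tau_kI\succ0$, the *trial step* $y^{k+1}$ is the unique solution of the strongly convex tangent program

$$\min_{y\in\mathbb R^n}\ \Phi_k(y,x)+\tfrac{\tau_k}2\|y-x\|^2. \tag{3.1}$$

The predicted decrease and the two test quotients are

$$\delta_k=f(x)-\Phi_k(y^{k+1},x),\qquad \rho_k=\frac{f(x)-f(y^{k+1})}{\delta_k},\qquad \widetilde\rho_k=\frac{f(x)-\Phi(y^{k+1},x)}{\delta_k}.$$

Lemma 4.1(a) will show that $\delta_k>0$ when $x$ is not critical.

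Optimality in (3.1) means that $g^*_{k+1}:=(Q+\tau_kI)(x-y^{k+1})\in\partial_1\phi_k(y^{k+1},x)$. If $y^{k+1}$ is rejected, the next working model must obey two rules.

- **Cutting plane.** $\phi_{k+1}(\cdot,x)$ majorizes an affine support function of $\phi(\cdot,x)$ at $y^{k+1}$. In particular, $\phi_{k+1}(y^{k+1},x)=\phi(y^{k+1},x)$.
- **Aggregation.** $\phi_{k+1}(y,x)\ge m^*_{k+1}(y):=\phi_k(y^{k+1},x)+g_{k+1}^{*\top}(y-y^{k+1})$ for all $y$.

The exactness rule of [12] ensures $\phi_{k+1}(x,x)=f(x)$, which is part of our definition of a working model.

**Algorithm 1** (from [12]). Parameters: $0<\gamma<\widetilde\gamma<\Gamma<1$ and $q>0$. All matrices $Q_j$ are symmetric with $-qI\preceq Q_j\preceq qI$.

1. Choose $x^1$, $Q_1$ and $\tau_1^\sharp>0$ with $Q_1+\tau_1^\sharp I\succ0$. Set $j=1$.
2. Stop if $0\in\partial f(x^j)$.
3. Set $x=x^j$, $Q=Q_j$, $k=1$, $\tau_1=\tau_j^\sharp$, and choose a working model $\phi_1(\cdot,x)$.
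4. Compute $y^{k+1}$ from (3.1).
5. If $\rho_k\ge\gamma$, set $x^{j+1}=y^{k+1}$ (*serious step*) and go to 8. Otherwise $y^{k+1}$ is a *null step*.
6. Set $\tau_{k+1}=2\tau_k$ if $\widetilde\rho_k\ge\widetilde\gamma$, and $\tau_{k+1}=\tau_k$ otherwise.
7. Choose a working model $\phi_{k+1}(\cdot,x)$ obeying the two rules, increase $k$, and go to 4.
8. Choose $Q_{j+1}$. Set $\tau_{j+1}^\sharp=\tau_k/2$ if $\rho_k\ge\Gamma$, and $\tau_{j+1}^\sharp=\tau_k$ otherwise. If $Q_{j+1}+\tau^\sharp_{j+1}I$ is not positive definite, raise $\tau^\sharp_{j+1}$ to any value that makes it so. Increase $j$ and go to 2.

**Remark 3.1.** In step 8, $\tau_k$ is the parameter in force at acceptance, as in [4]; it is written $\tau_{k+1}$ in [12]. We assume no bound on the correction in step 8. We use only that it cannot occur when $\tau_k>2q$.

## 4 Analysis of the Inner Loop

The first lemma is uniform in the iterate, the matrix $Q$ and the working model, so it also serves for the outer loop.

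**Lemma 4.1.** *Let $0\notin\partial f(\bar x)$. There are an open ball $U$ centered at $\bar x$ and constants $\eta>0$, $T>q$ such that every trial step computed at an iterate $x\in U$ satisfies:*

*(a) $\delta_k\ge\dfrac{\eta^2}{2\max\{\tau_k,T\}}$.*

*(b) If $\tau_k\ge T$, then $\delta_k\ge\eta\|y^{k+1}-x\|$ and $\tau_k$ is not doubled.*

*Proof.* i) By $(M_1)$, $\bar x$ does not minimize $\phi(\cdot,\bar x)$. Hence there are a unit vector $u$ and $r_0,\eta>0$ with

$$\phi(\bar x+r_0u,\bar x)<f(\bar x)-2\eta r_0.$$

By convexity this remains true when $r_0$ is decreased, so we may assume $qr_0\le2\eta$. By $(M_3)$ and continuity of $f$, it also remains true when $\bar x$ is replaced by any $x$ in some open ball $U$ centered at $\bar x$. For $x\in U$ and $0\le r\le r_0$, convexity of $\phi(\cdot,x)$ and $\phi_k\le\phi$ now give

$$\Phi_k(x+ru,x)\le f(x)-2\eta r+\tfrac q2r^2\le f(x)-\eta r.$$

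Write $y=y^{k+1}$ and $s=\|y-x\|$. Comparing $y$ with $x+ru$ in (3.1) yields

$$\boxed{\ \delta_k\ \ge\ \eta r+\tfrac{\tau_k}2\,(s^2-r^2)\qquad(0\le r\le r_0).\ } \tag{4.1}$$

For any $T\ge\eta/r_0$, the choice $r=\eta/\max\{\tau_k,T\}$ gives $\delta_k\ge\eta r/2$, which is (a).

ii) Let $K$ bound the norms of the Clarke subgradients of $f$ on $U$. Then $\phi_k(y,x)\ge f(x)-Ks$, so comparing $y$ with $x$ in (3.1) gives $-Ks+\frac12(\tau_k-q)s^2\le0$. Thus

$$s\le\frac{2K}{\tau_k-q}\qquad(\tau_k>q). \tag{4.2}$$

Apply $(\widetilde M_2)$ on the closed $r_0$-neighborhood $B$ of $U$. If $s\le r_0$, it gives $f(y)-\Phi(y,x)\le(L+\frac q2)s^2$. By (4.2) we can therefore fix $T>\max\{q,\eta/r_0\}$ so large that $\tau_k\ge T$ implies

$$s\le r_0\qquad\text{and}\qquad f(y)-\Phi(y,x)\le(\widetilde\gamma-\gamma)\,\eta s. \tag{4.3}$$

For such $\tau_k$, take $r=s$ in (4.1). The proximity term cancels and leaves $\delta_k\ge\eta s$. Consequently

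$$\widetilde\rho_k-\rho_k=\frac{f(y)-\Phi(y,x)}{\delta_k}\le\widetilde\gamma-\gamma.$$

Doubling requires both $\rho_k<\gamma$ and $\widetilde\rho_k\ge\widetilde\gamma$, so it does not occur. □

**Lemma 4.2.** *If $0\notin\partial f(x)$, the inner loop at $x$ ends after finitely many trial steps.*

*Proof.* i) Suppose it does not, and apply Lemma 4.1 with $\bar x=x$. By (b), only finitely many doublings occur. After discarding finitely many indices we thus have $\tau_k=\tau$, $\widetilde\rho_k<\widetilde\gamma$ and, by (a), $\delta_k\ge c$ for some $c>0$. Put $H=Q+\tau I\succ0$ and

$$\psi=\phi(\cdot,x)+\tfrac12\|\cdot-x\|_H^2,\qquad \psi_k=\phi_k(\cdot,x)+\tfrac12\|\cdot-x\|_H^2,\qquad v_k=\min\psi_k=\psi_k(y^{k+1}).$$

Then

$$\psi(y^{k+1})-v_k=(1-\widetilde\rho_k)\,\delta_k\ge(1-\widetilde\gamma)\,c. \tag{4.4}$$

ii) The quadratic $m^*_{k+1}+\frac12\|\cdot-x\|_H^2$ has Hessian $H$. At $y^{k+1}$ it has value $v_k$ and gradient $0$. The aggregation rule therefore reads

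$$\psi_{k+1}(y)\ge v_k+\tfrac12\|y-y^{k+1}\|_H^2\qquad(y\in\mathbb R^n). \tag{4.5}$$

Taking $y=y^{k+2}$ and $y=x$ gives

$$v_{k+1}\ge v_k+\tfrac12\|y^{k+2}-y^{k+1}\|_H^2,\qquad f(x)\ge v_k+\tfrac12\|x-y^{k+1}\|_H^2.$$

So $v_k$ increases to a finite limit $v$, the trial steps are bounded, and $y^{k+2}-y^{k+1}\to0$.

The convex function $\psi_{k+1}$ lies below $\psi$, and by the cutting plane rule it agrees with $\psi$ at $y^{k+1}$. Since $y^{k+1}$ is the midpoint of $y^{k+2}$ and $2y^{k+1}-y^{k+2}$,

$$2\psi(y^{k+1})\le v_{k+1}+\psi(2y^{k+1}-y^{k+2}).$$

Pass to a subsequence along which $y^{k+1}\to\bar y$. As $\psi$ is continuous, the last inequality gives $\psi(\bar y)\le v$, whereas (4.4) gives $\psi(\bar y)>v$. This is a contradiction. □

## 5 Convergence of the Outer Loop

The following statement contains [12, Theorem 5.1].

**Theorem 5.1.** *Let $f$ be locally Lipschitz, and run Algorithm 1 with a strong model of $f$. Either the algorithm stops at a critical point, or it generates an infinite sequence of serious iterates $x^j$, all of whose accumulation points are critical. In the second case, accumulation points exist if $\{x: f(x)\le f(x^1)\}$ is bounded.*

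*Proof.* By Lemma 4.2 we may assume that the sequence $x^j$ is infinite. Let $t_j$ and $\Delta_j$ be the values of $\tau_k$ and $\delta_k$ when $x^{j+1}$ is accepted. Then

$$f(x^j)-f(x^{j+1})\ge\gamma\Delta_j>0. \tag{5.1}$$

The iterates thus stay in the initial level set, which proves the last assertion.

Suppose an accumulation point $\bar x$ is not critical. Take $U,\eta,T$ from Lemma 4.1, and let $R$ be the radius of $U$. By (5.1), $f(x^j)$ decreases to $f(\bar x)$ and $\Delta_j\to0$.

i) *The iterates eventually stay in $U$.* Put

$$V_j=\|x^j-\bar x\|+\frac{f(x^j)-f(\bar x)}{\gamma\eta}.$$

Then $\liminf V_j=0$, so there is $j_0$ with $V_{j_0}<R$ and $\Delta_j<\eta^2/(2T)$ for all $j\ge j_0$.

Suppose $j\ge j_0$ and $V_j<R$. Then $x^j\in U$, and Lemma 4.1(a) forces $t_j>T$. By Lemma 4.1(b) and (5.1),

$$\gamma\eta\|x^{j+1}-x^j\|\le f(x^j)-f(x^{j+1}),$$

so $V_{j+1}\le V_j<R$. By induction, $x^j\in U$ for all $j\ge j_0$.

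ii) *The proximity parameter cannot then grow.* Lemma 4.1(a) and $\Delta_j\to0$ now give $t_j\to\infty$. In particular $t_j\ge2T$ for all large $j$. By Lemma 4.1(b), a doubling at an iterate in $U$ produces a value below $2T$. Hence the late inner loops contain no doubling, and $t_{j+1}=\tau^\sharp_{j+1}$ for large $j$. Since $t_j\ge2T>2q$, step 8 makes no correction, so $\tau^\sharp_{j+1}\le t_j$. Thus $t_{j+1}\le t_j$ for all large $j$, contradicting $t_j\to\infty$. □

## 6 Convergence for Strict Models

Strongness was used only to obtain (4.3), and strictness is enough for that.

**Theorem 6.1.** *Let $f$ be locally Lipschitz, and run Algorithm 1 with a strict model of $f$. Then all conclusions of Theorem 5.1 hold.*

*Proof.* In part ii) of the proof of Lemma 4.1, apply $(\widehat M_2)$ on the same set $B$ with $\epsilon=\frac12(\widetilde\gamma-\gamma)\eta$. For all sufficiently small $s$, uniformly in $x\in U$,

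$$f(y)-\Phi(y,x)\le\epsilon s+\tfrac q2s^2\le(\widetilde\gamma-\gamma)\eta s.$$

By (4.2), we can again choose $T$ so that $\tau_k\ge T$ implies (4.3). The rest of Sections 4 and 5 is unchanged. □

**Remark 6.2.** The safeguard of [12, Corollary 6.7] replaces $\tau^\sharp_{j+1}$ by $\min\{\tau^\sharp_{j+1},\bar T\}$ for a fixed $\bar T>q$. This preserves the only properties of step 8 that we used: $\tau^\sharp_{j+1}>0$, $Q_{j+1}+\tau^\sharp_{j+1}I\succ0$, and $\tau^\sharp_{j+1}\le t_j$ when $t_j>2q$. Theorem 6.1 therefore holds with or without the safeguard, and it contains Theorem 6.6 and Corollary 6.7 of [12].

## 7 An Application

**Example 7.1. Steepest descent with memory.** Let $f\in C^1$. The model $\phi(y,x)=f(x)+\nabla f(x)^\top(y-x)$ is strict, because $\nabla f$ is uniformly continuous on bounded sets. With $Q_j=0$ and $\phi_k=\phi$, we have $y^{k+1}=x-\tau_k^{-1}\nabla f(x)$ and $\widetilde\rho_k=1$.

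Algorithm 1 then becomes Armijo backtracking, with each line search starting from the previously accepted stepsize or from twice that value. By Theorem 6.1, every accumulation point is stationary. The lower bound on the initial stepsize imposed for $C^1$ functions in [12, Example 7.1] can thus be omitted.
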